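# Multiobjective mixed symmetric duality over cones under a topological condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong and converse duality theorems are proved for multiobjective mixed symmetric dual programs over cones with a continuously differentiable, not necessarily separable, kernel. The positive definiteness hypothesis of Ahmad and Husain (2010) is replaced by a weaker condition on the local topology and singularities of a sublevel set. Their linear independence hypothesis is dropped, provided that the weight vector may change and the Mond–Weir variable lies in its cone. Neither proviso can be omitted. For interior weights, three further sufficient conditions are given, one of which covers all kernels that are strictly concave in the second variable. The topological condition, applied to the sublevel or the superlevel set, is also shown to be necessary in the following setting: the second variable is unrestricted and has dimension at least $l+5$, where $l$ is the number of objectives, the weight is unique and interior, and the data in that variable are analytic with an isolated singularity.

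## 1. Introduction

Symmetric dual programs originate with Dorn [1] and with Dantzig et al. [2]. Bazaraa and Goode [3] admitted cone constraints, Mond and Weir [4] proposed a second type of pair, and Weir and Mond [5] treated several objectives. For objectives ordered by a cone, the Wolfe type pair is due to Suneja et al. [6] and the Mond–Weir type pair to Khurana [7]. Kim and Kim [8] added nondifferentiable terms. Following Bector et al. [9], Ahmad and Husain [10] combined the two types in a mixed pair with kernel $f(x^1,y^1)+g(x^2,y^2)$. Their strong duality theorem assumes, at a weakly efficient point with weight $\bar\lambda$, that

(a) $\nabla_{y^1y^1}\bar\lambda f$ and $\nabla_{y^2y^2}\bar\lambda g$ are positive definite; and

(b) $\nabla_{y^2}g^1,\dots,\nabla_{y^2}g^l$ are linearly independent.

Mixed pairs of second order were studied afterwards in [11,12], and Debnath et al. [13] removed one hypothesis from a higher order theorem. The multiobjective theorems of this kind known to us rest on the Fritz John conditions for the primal program. They therefore use second derivatives and a definiteness or nonsingularity assumption. These requirements are restrictive. In particular, (a) excludes kernels that are concave in $y$, and (b) excludes solutions with $\nabla_{y^2}\bar\lambda g=0$.

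In this paper we use a deformation argument instead. Theorem 3.2 applies to $C^1$ kernels $\Phi(x,y)$. It replaces (a) by the requirement that $\bar y$ be a homotopically stable point of a certain sublevel set which has no other singular point nearby. Under (a), $\bar y$ is an isolated point of that set, which is the simplest case. Hypothesis (b) is reduced to the necessary requirement that $\bar y^2$ lie in its cone, at the price of a possible change of weight. For interior weights we also treat superlevel sets, strict maxima, and reduced Hessians of any signature. Theorem 4.1 shows that, in the analytic setting described in the abstract, the sublevel and superlevel conditions together characterize strong duality for all $C^1$ kernels with a given section $\Phi(\bar x,\cdot)$.

Several ideas come from elsewhere. Strict convexity replaces a Hessian condition in the scalar strict converse duality theorem [14]. Stable points are those of Borsuk and Jaworowski [15]. Critical points of vector functions were studied in [16,17], and our scalarization is that of [18]. Lemma 2.1 is modelled on the stability theory of isolated critical points, for which see [19]. The elimination of critical points by cobordism methods is classical; compare [20,21].

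## 2. Notations and preliminaries

Inner products are written by juxtaposition, $\nabla F$ is the Jacobian matrix of $F$, and $Q^*=\{w: wz\ge0\text{ for all }z\in Q\}$.

**Definition 2.1.** A differentiable real function $\varphi$ is *invex over* a cone $D$ if for all $x\in D$ and all $u$ there is $\eta$ with $\eta+u\in D$ and $\varphi(x)-\varphi(u)\ge\eta\nabla\varphi(u)$. It is *pseudoinvex over* $D$ if this inequality is replaced by the implication $\eta\nabla\varphi(u)\ge0\Rightarrow\varphi(x)\ge\varphi(u)$.

**Definition 2.2** (cf. [15]). A point $\bar y$ of a set $S$ is *labile* if, for every neighbourhood $U$ of $\bar y$ in $S$, there is a homotopy $\Gamma_\tau:S\to S$, $0\le\tau\le1$, with
$$\Gamma_0=\mathrm{id},\qquad \Gamma_\tau=\mathrm{id}\text{ outside }U,\qquad \Gamma_\tau(U)\subset U,\qquad \bar y\notin\Gamma_1(S).$$
Otherwise $\bar y$ is *stable*.

For the rest of this section, $Q\subset R^q$ is a closed convex pointed cone with nonempty interior.

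**Definition 2.3.** Let $F:R^m\to R^q$ be $C^1$ with $F(\bar y)=0$, and put $S(F)=\{y:F(y)\in-Q\}$. The point $\bar y$ is *essential for* $F$ if

(E1) $\bar y$ is a stable point of $S(F)$; and

(E2) no $y\in S(F)\setminus\{\bar y\}$ near $\bar y$ admits $w\in Q^*\setminus\{0\}$ with $wF(y)=0$ and $w\nabla F(y)=0$.

**Remark 2.1.** If $\bar y$ is isolated in $S=S(F)$, it is essential. More generally, (E1) holds whenever some group $H_j(S,S\setminus\{\bar y\})$ is nonzero. Indeed, the boundary of a relative cycle misses some neighbourhood $U$ of $\bar y$. A homotopy as in Definition 2.2 would fix this boundary and move the cycle into $S\setminus\{\bar y\}$.

Fix $k_0\in\operatorname{int}Q$ and put
$$W=\{w\in Q^*:wk_0=1\},\qquad \psi(z)=\max_{w\in W}wz .$$
The set $W$ is compact and convex. We have $\psi(z)\le0$ exactly when $z\in-Q$, and $\psi(z)<0$ exactly when $z\in-\operatorname{int}Q$. Call $y$ *critical* for a map $G$ if some $w\in W$ satisfies $wG(y)=\psi(G(y))$ and $w\nabla G(y)=0$.

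**Lemma 2.1.** *Let $G_t(y)\in R^q$ be $C^1$ in $(t,y)$, let $G_0(\bar y)=0$, and let $G_0$ satisfy (E2). Put $\theta_t=\psi\circ G_t$. Suppose that there are a closed ball $B$ about $\bar y$, a number $t_0>0$ and real numbers $a'<a\le b$ such that, for $0<t\le t_0$,*

(i) *$at\le\theta_t-\theta_0\le bt$ on $B$; and*

(ii) *$G_t$ has no critical point $y\in B$ with $a't\le\theta_t(y)\le bt$.*

*Then $\bar y$ is a labile point of $S=S(G_0)$.*

**Proof.** The hypotheses persist when $B$ shrinks. We may thus assume that (E2) holds throughout $B$, and it suffices to construct a homotopy for $U=S\cap\operatorname{int}B$. Let $2R$ be the radius of $B$, and consider the compact set
$$\Omega=\{(t,y)\in[0,t_0]\times B: a't\le\theta_t(y)\le bt\}.$$
The directional derivative
$$\theta_t'(y;u)=\max\{w\nabla G_t(y)u: w\in W,\ wG_t(y)=\theta_t(y)\}$$
is sublinear in $u$ and upper semicontinuous in $(t,y,u)$. At each point of $\Omega'=\Omega\setminus\{(0,\bar y)\}$, the vectors $w\nabla G_t(y)$ in this formula form a compact convex set which misses $0$. The derivative is therefore negative for some unit vector $u$.

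A partition of unity gives a smooth field $V(t,y)$ on a neighbourhood of $\Omega'$ with $|V|\le1$ and $\theta'_t(y;V(t,y))<0$. By compactness, for each $\varepsilon>0$ this derivative is at most $-c(\varepsilon)<0$ on $\Omega\cap\{|y-\bar y|\ge\varepsilon\}$.

Let $0<t\le t_0$ and $y\in S$ with $|y-\bar y|\le R$. Then $\theta_t(y)\le bt$. If $\theta_t(y)\le a't$, put $f_t(y)=y$. Otherwise follow the integral curve of $V(t,\cdot)$ from $y$ until $\theta_t=a't$, and call the endpoint $f_t(y)$.

We check that this endpoint exists. While the curve is in $B$, it spends time at most $(b-a')t/c(\varepsilon)$ outside the $\varepsilon$-ball about $\bar y$. Its distance from $y$ is hence at most
$$2\varepsilon+(b-a')t/c(\varepsilon).\tag{1}$$
Taking $\varepsilon=R/4$, we find $t_1\in(0,t_0]$ such that the curve stays in $\operatorname{int}B$ when $t\le t_1$. For fixed $t>0$, the rate of decrease of $\theta_t$ is bounded away from zero on the compact $t$-section of $\Omega$. So the level $a't$ is reached in finite time.

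The decrease remains strict slightly beyond that time. Hence the hitting time and $f_t(y)$ are continuous in $(t,y)$ for $0<t\le t_1$. By (1), $f_t\to f_0:=\mathrm{id}$ uniformly as $t\to0$. For $t>0$ we have $\theta_0(f_t(y))\le(a'-a)t<0$, so $f_t(y)\in S\setminus\{\bar y\}$. The required homotopy is
$$\Gamma_\tau(y)=f_{\tau t(y)}(y),\qquad t(y)=t_1\max\{0,1-|y-\bar y|/R\}.\qquad\square$$

The following multiplier rule takes the place of the Fritz John conditions.

**Proposition 2.1.** *Let $P\subset R^\nu$ be convex, $\bar\xi\in P$, and let $\mathcal F:R^\nu\times R^m\to R^q$ be $C^1$ with $\mathcal F(\bar\xi,\bar y)=0$. Put $F=\mathcal F(\bar\xi,\cdot)$ and $M=\nabla F(\bar y)$. Suppose that, for $(\xi,y)\in P\times R^m$ near $(\bar\xi,\bar y)$,*
$$\mathcal F(\xi,y)\in-\operatorname{int}Q\ \Longrightarrow\ w\nabla_y\mathcal F(\xi,y)\ne0\quad\text{for all }w\in Q^*\setminus\{0\}.\tag{2}$$
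*Assume one of the following, where in (ii)–(iv) $\bar w\in\operatorname{int}Q^*$ satisfies $\bar wM=0$:*

(i) *$\bar y$ is essential for $F$;*

(ii) *$\bar y$ is essential for $-F$ and $\operatorname{rank}M=q-1$;*

(iii) *$\bar y$ is a strict local maximizer of $\bar wF$;*

(iv) *$\mathcal F$ is $C^2$ and the form $H=\nabla^2(\bar wF)(\bar y)$ is nondegenerate on $\ker M$.*

*Then there is $w\in Q^*\setminus\{0\}$ with*
$$wM=0,\qquad w\nabla_\xi\mathcal F(\bar\xi,\bar y)(\xi-\bar\xi)\ge0\quad\text{for all }\xi\in P.\tag{3}$$

**Proof.** If the convex set
$$\{\nabla_\xi\mathcal F(\bar\xi,\bar y)(\xi-\bar\xi)+Md:\xi\in P,\ d\in R^m\}$$
misses $-\operatorname{int}Q$, separation gives (3). Suppose instead that some $\xi$ and $d$ give an element $-k$ with $k\in\operatorname{int}Q$. Write
$$F_t(y)=\mathcal F(\bar\xi+t(\xi-\bar\xi),\,y+td)=F(y)-tk+R_t(y).$$
The derivative $\partial_tF_t(y)$ is continuous and equals $-k$ at $(0,\bar y)$. Thus, for each $\varepsilon>0$,
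$$|R_t(y)|\le\varepsilon t\quad\text{for small }t\ge0\text{ and }y\text{ in a small ball }B\text{ about }\bar y.\tag{4}$$
We always take $B$ and $t$ so small that (2) applies to $F_t$ on $B$. Choose $\delta>0$ such that the closed $\delta$-ball about $k$ lies in $\operatorname{int}Q$. When $\varepsilon\le\delta$, there are $0<\alpha_1\le\alpha_2$ with
$$\alpha_1t\le w(F(y)-F_t(y))\le\alpha_2t\qquad(w\in W,\ y\in B).\tag{5}$$
We reach a contradiction in each case.

(i) Apply Lemma 2.1 with $G_t=F_t$, $b=-\alpha_1$, $a=-\alpha_2$ and $a'=a-1$. Its two hypotheses follow from (5) and (2), since $b<0$. So $\bar y$ is labile in $S(F)$, a contradiction.

(ii) Take $G_t=-F_t$, $a=\alpha_1$, $b=\alpha_2$ and $a'=a/2$. Suppose that $y\in B$ is critical for $G_t$, with vector $w\in W$, and that $\theta_t(y)>0$. The only element of $W$ annihilating $M$ is a positive multiple of $\bar w$. By compactness of $W$, we have $w\in\operatorname{int}Q^*$ if $B$ and $t$ are small.

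The vector $F_t(y)+\theta_t(y)k_0$ belongs to $Q$ and is annihilated by $w$, so it is zero. Hence $F_t(y)\in-\operatorname{int}Q$, contrary to (2). Lemma 2.1 therefore applies and makes $\bar y$ labile in $S(-F)$, a contradiction.

(iii) Choose $\rho>0$ such that the closed $\rho$-ball about $\bar w$ lies in $Q^*\setminus\{0\}$. Choose $\varepsilon$ with $2(|\bar w|+\rho)\varepsilon\le\rho\delta$. Take $B$ such that (4) holds and $\bar wF<0$ on $B\setminus\{\bar y\}$. Put $z_t=F+R_t$, and let $y_t$ maximize
$$m_t=\bar wz_t-\rho\sqrt{|z_t|^2+\varepsilon^2t^2}$$
over $B$. As $t\to0$, the functions $m_t$ converge uniformly to $\bar wF-\rho|F|$, whose only maximizer is $\bar y$. So $y_t$ is an interior point for small $t>0$. Differentiation gives $w\nabla F_t(y_t)=0$ for some $w$ with $|w-\bar w|\le\rho$. Moreover,
$$-(|\bar w|+2\rho)\varepsilon t\le m_t(\bar y)\le m_t(y_t)\le|\bar w|\varepsilon t-\rho|z_t(y_t)|.$$
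Thus $|z_t(y_t)|\le\delta t$ and $F_t(y_t)=z_t(y_t)-tk\in-\operatorname{int}Q$, contrary to (2).

(iv) Let $\Pi$ be the orthogonal projection onto $\operatorname{range}M$. Consider the equations
$$(\bar w+\omega)\nabla F_t(y)=0,\qquad \Pi(F_t(y)+tk)=0$$
for $(y,\omega)\in R^m\times\operatorname{range}M$. At $t=0$ they have the solution $(\bar y,0)$, with linearization $(u,\omega)\mapsto(Hu+M^T\omega,Mu)$. If this vanishes, then $u\in\ker M$ and $Hu\perp\ker M$. Hence $u=0$, and then $\omega=0$.

The implicit function theorem gives solutions with $y_t-\bar y=O(t)$ and $\omega_t\to0$. By (4),
$$F_t(y_t)+tk=M(y_t-\bar y)+o(t).$$
The left side is orthogonal to $\operatorname{range}M$, so it is $o(t)$. Therefore $F_t(y_t)\in-\operatorname{int}Q$ for small $t>0$, contrary to (2). $\square$

## 3. Mixed symmetric dual programs

Write $x=(x^1,x^2)\in R^n$ and $y=(y^1,y^2)\in R^m$, where any block may be absent. Let $C_1,C_2,C_3,C_4$ be closed convex cones with nonempty interiors in the spaces of $x^1,x^2,y^1,y^2$. Put $D=C_1\times C_2$ and $C=C_3\times C_4$. Let $K\subset R^l$ be a closed convex pointed cone, fix $e\in\operatorname{int}K$, and put $\Lambda=\{\lambda\in K^*:\lambda e=1\}$. For a $C^1$ kernel $\Phi:R^n\times R^m\to R^l$, consider the following programs.

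**(VP)** $K$-Minimize $I(x,y,\lambda)=\Phi(x,y)-[y^1\nabla_{y^1}\lambda\Phi(x,y)]e$ subject to
$$-\nabla_y\lambda\Phi(x,y)\in C^*,\qquad y^2\nabla_{y^2}\lambda\Phi(x,y)\ge0,\qquad x\in D,\qquad\lambda\in\Lambda.$$

**(VD)** $K$-Maximize $J(u,v,\lambda)=\Phi(u,v)-[u^1\nabla_{x^1}\lambda\Phi(u,v)]e$ subject to
$$\nabla_x\lambda\Phi(u,v)\in D^*,\qquad u^2\nabla_{x^2}\lambda\Phi(u,v)\le0,\qquad v\in C,\qquad\lambda\in\Lambda.$$

The pair of [10] is the case $\Phi=f(x^1,y^1)+g(x^2,y^2)$.

A feasible point $(\bar x,\bar y,\bar\lambda)$ of (VP) is *weakly efficient* if no feasible point satisfies $I(x,y,\lambda)-I(\bar x,\bar y,\bar\lambda)\in-\operatorname{int}K$. It is *locally weakly efficient* if this is required only for $(x,y)$ near $(\bar x,\bar y)$, with $\lambda\in\Lambda$ arbitrary. For (VD) the order is reversed.

The weak duality argument is the usual one, and is included for completeness.

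**Theorem 3.1** (Weak Duality). *Let $(x,y,\lambda)$ and $(u,v,\lambda)$ be feasible for (VP) and (VD), respectively. Assume one of the following:*

(i) *$\lambda\Phi(\cdot,v)$ is invex over $D$ and $-\lambda\Phi(x,\cdot)$ is invex over $C$;*

(ii) *$\Phi=f+g$ as above, $\lambda f(\cdot,v^1)$ and $-\lambda f(x^1,\cdot)$ are invex over $C_1$ and $C_3$, and $\lambda g(\cdot,v^2)$ and $-\lambda g(x^2,\cdot)$ are pseudoinvex over $C_2$ and $C_4$.*

*Then $\lambda I(x,y,\lambda)\ge\lambda J(u,v,\lambda)$. In particular,*
$$I(x,y,\lambda)-J(u,v,\lambda)\notin-\operatorname{int}K.\tag{6}$$

**Proof.** In case (i), invexity and the constraints give
$$\lambda\Phi(x,v)-\lambda\Phi(u,v)\ge-u\nabla_x\lambda\Phi(u,v)\ge-u^1\nabla_{x^1}\lambda\Phi(u,v),$$
$$\lambda\Phi(x,y)-\lambda\Phi(x,v)\ge y\nabla_y\lambda\Phi(x,y)\ge y^1\nabla_{y^1}\lambda\Phi(x,y).$$
Their sum is the assertion. In case (ii), the same inequalities hold for $f$. The vectors $\eta,\eta'$ supplied by pseudoinvexity satisfy $\eta\nabla_{x^2}\lambda g(u^2,v^2)\ge0$ and $-\eta'\nabla_{y^2}\lambda g(x^2,y^2)\ge0$. Hence $\lambda g(x^2,y^2)\ge\lambda g(x^2,v^2)\ge\lambda g(u^2,v^2)$, and addition finishes the proof. $\square$

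**Remark 3.1.** Pseudoinvexity of $\lambda g$ cannot be replaced by the $K$-pseudoinvexity of $g$ assumed in [10, Theorem 3.1]. Omit the first blocks, and take $K=R^2_+$, $e=(1,1)$, $C=D=R_+$ and
$$g(x,y)=(2\cos x-\cos y,\ 2\cos y-\cos x).$$
Changing one variable never changes $g$ by an element of $\pm\operatorname{int}K$, so the $K$-pseudoinvexity conditions hold trivially. Yet $(\pi,\pi)$ is primal feasible with value $(-1,-1)$, and $(0,0)$ is dual feasible with value $(1,1)$.

Given a feasible point $(\bar x,\bar y,\bar\lambda)$ of (VP), put
$$\bar p=-\nabla_y\bar\lambda\Phi(\bar x,\bar y),\qquad L(y)=\bar\lambda\Phi(\bar x,y)+\bar py,$$
$$\Psi(y)=\Phi(\bar x,y)+(\bar p^1y^1)e,\qquad A=\nabla\Psi(\bar y).$$
Define a map $F$ into $R^q$, a cone $Q$ and a vector $\bar w$ by
$$\begin{array}{llll}
F(y)=\Psi(y)-\Psi(\bar y), & Q=K, & \bar w=\bar\lambda, & \text{if }\bar p^2=0,\\[2pt]
F(y)=\big(\Psi(y)-\Psi(\bar y),\ \bar p^2(y^2-\bar y^2)\big), & Q=K\times R_+, & \bar w=(\bar\lambda,1), & \text{if }\bar p^2\ne0.
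\end{array}$$
In both cases $\bar wF=L-L(\bar y)$ and $\nabla L(\bar y)=0$. Since $\bar\lambda A=(0,-\bar p^2)$, we also have $\ker\nabla F(\bar y)=\ker A$.

**Theorem 3.2** (Strong Duality). *Let $(\bar x,\bar y,\bar\lambda)$ be a locally weakly efficient solution of (VP). Assume one of the following:*

(A1) *$\bar y$ is essential for $F$;*

(A2) *$\bar\lambda\in\operatorname{int}K^*$, $\bar y$ is essential for $-F$, and $\operatorname{rank}\nabla F(\bar y)=q-1$;*

(A3) *$\bar\lambda\in\operatorname{int}K^*$ and $\bar y$ is a strict local maximizer of $L$;*

(A4) *$\bar\lambda\in\operatorname{int}K^*$, $\Phi$ is $C^2$, and $\nabla_{yy}\bar\lambda\Phi(\bar x,\bar y)$ is nondegenerate on $\ker A$.*

*Then $\bar y^1\in C_3$, and there is $\tilde\lambda\in\Lambda$ such that $(\bar x,\bar y,\tilde\lambda)$ is feasible for (VP) and*
$$\nabla_x\tilde\lambda\Phi(\bar x,\bar y)\in D^*,\qquad \bar x^i\nabla_{x^i}\tilde\lambda\Phi(\bar x,\bar y)=0\quad(i=1,2),\tag{7}$$
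$$I(\bar x,\bar y,\bar\lambda)=I(\bar x,\bar y,\tilde\lambda)=J(\bar x,\bar y,\tilde\lambda)=\Phi(\bar x,\bar y).\tag{8}$$
*Furthermore:*

(i) *The point $(\bar x,\bar y,\tilde\lambda)$ is feasible for (VD) if and only if $\bar y^2\in C_4$. This is automatic if the block $y^2$ is absent, or if $\lambda A\ne0$ for all $\lambda\in\Lambda$.*

(ii) *If $\operatorname{rank}\nabla F(\bar y)=q-1$, one can take $\tilde\lambda=\bar\lambda$.*

(iii) *If $\bar y^2\in C_4$ and (6) holds for all feasible points with $\lambda=\tilde\lambda$, then $(\bar x,\bar y,\tilde\lambda)$ is weakly efficient for (VD) with $\lambda=\tilde\lambda$ fixed.*

**Proof.** We treat the slack vector $p\in C^*$ as a parameter. Put $\xi=(x,p)$, $P=D\times C^*$, $\bar\xi=(\bar x,\bar p)$ and
$$\mathcal F(\xi,y)=\big(\Phi(x,y)+(p^1y^1)e-\Psi(\bar y),\ \ p^2y^2-\bar p^2\bar y^2\big).$$
Write elements of $Q^*$ as $w=(\lambda,\mu)$. If $\bar p^2=0$, omit the last component of $\mathcal F$ and read $\mu=0$ throughout. Then $\mathcal F(\bar\xi,\cdot)=F$.

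Let $\xi\in P$ be near $\bar\xi$, and let $w\in Q^*\setminus\{0\}$ satisfy $w\nabla_y\mathcal F(\xi,y)=0$. If $\lambda=0$, then $\mu>0$ and $p^2=0$. This is impossible, because $\mu>0$ occurs only when $\bar p^2\ne0$. We may therefore normalize $\lambda e=1$, and obtain
$$-\nabla_y\lambda\Phi(x,y)=(p^1,\mu p^2)\in C^*.\tag{9}$$

Suppose also that $\mathcal F(\xi,y)\in-\operatorname{int}Q$. Then
$$y^2\nabla_{y^2}\lambda\Phi(x,y)=-\mu p^2y^2\ge-\mu\bar p^2\bar y^2\ge0,$$
so $(x,y,\lambda)$ is feasible for (VP). Its objective value $\Phi(x,y)+(p^1y^1)e$ lies in $\Psi(\bar y)-\operatorname{int}K$, and $\Psi(\bar y)=I(\bar x,\bar y,\bar\lambda)$. For $y$ near $\bar y$ this contradicts local weak efficiency. Thus (2) holds.

Conditions (A1)–(A4) give the four cases of Proposition 2.1. Let $w=(\tilde\lambda,\mu)$ satisfy (3), normalized as above. By (9) at $(\bar\xi,\bar y)$ and $\bar p^2\bar y^2\le0$, the point $(\bar x,\bar y,\tilde\lambda)$ is feasible for (VP), with value $\Psi(\bar y)$. The inequality in (3) splits into
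$$\nabla_{x^i}\tilde\lambda\Phi(\bar x,\bar y)(x^i-\bar x^i)\ge0\quad(x^i\in C_i,\ i=1,2),$$
$$\bar y^1(p^1-\bar p^1)\ge0\quad(p^1\in C_3^*),\qquad \mu\bar y^2(p^2-\bar p^2)\ge0\quad(p^2\in C_4^*).$$
Each variable ranges over a cone, so we may substitute zero and twice its reference value. This yields (7) and
$$\bar p^1\bar y^1=0,\qquad \bar y^1\in C_3^{**}=C_3,\qquad \mu\bar y^2\in C_4 .$$
Now (8) follows.

The only constraint of (VD) still unverified is $\bar y^2\in C_4$. By (9), $\tilde\lambda A=(0,-\mu\bar p^2)$. If this vector is nonzero, then $\mu>0$ and $\bar y^2\in C_4$. This proves (i). Under the rank condition, $w$ is a multiple of $\bar w$, which gives (ii). Finally, a dual feasible point with weight $\tilde\lambda$ and value in $J(\bar x,\bar y,\tilde\lambda)+\operatorname{int}K$ would violate (6), by (8). This proves (iii). $\square$

**Remark 3.2.** Under hypothesis (a) of [10], $\bar y$ is a strict local minimizer of $L$. Since $S(F)\subset\{L\le L(\bar y)\}$, it is isolated in $S(F)$, and (A1) holds. Under (b), the rows of $A$ are linearly independent. Hence $\lambda A\neq0$ on $\Lambda$, $\bar p^2\ne0$ and $\operatorname{rank}\nabla F(\bar y)=l=q-1$. So (i) and (ii) recover the feasibility and equal value assertions of [10, Theorem 3.2], with the same weight. Its efficiency assertion follows from (iii) whenever weak duality holds.

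Theorem 3.2 also covers concave kernels, which (a) excludes. If $\bar\lambda\in\operatorname{int}K^*$ and $\bar\lambda\Phi(\bar x,\cdot)$ is strictly concave, then (A3) holds without any second derivatives.

In Examples 3.1–3.3 we take $K=R^2_+$, $e=(1,1)$, $D=R$ and $C=R^m$.

**Example 3.1.** Let $\Phi=(h(y)+x,\ h(y)-x)$ with $h=y_1^3-3y_1y_2^2$. Feasibility means $y=0$, so $(0,0,\bar\lambda)$ is weakly efficient for every $\bar\lambda\in\Lambda$. All gradients and Hessians in $y$ vanish there. The set $S(F)$ consists of three sectors meeting only at $0$, so its first local homology group at $0$ is nonzero. As $\nabla h\ne0$ elsewhere, (A1) holds.

The only weight satisfying (7) is $(\frac12,\frac12)$. The same is true for $h=|y|^2$, which satisfies (a). Thus a change of weight must be allowed once (b) is dropped.

**Example 3.2.** Let $\Phi=(-y^2-x,\ -(y-1)^2+x)$. Feasible points have $y=\lambda_2\in[0,1]$, so the sum of the objectives is at least $-1$. Hence $(0,0,(1,0))$ is weakly efficient. Conditions (A2)–(A4) all hold except that $\bar\lambda\notin\operatorname{int}K^*$. The only weight feasible at $(0,0)$ is $(1,0)$, and it violates (7). So interiority cannot be omitted from any of these conditions.

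**Example 3.3.** Let $\Phi=(\varphi+y_1,\ \varphi-y_1)$ with $\varphi=y_2(y_1+x)+y_2^3-x$. Feasible points satisfy $|y_2|\le1$ and $y_1+x=-3y_2^2$. The second objective then equals $y_2^2(3-2y_2)\ge0$, so the origin with $\bar\lambda=(\frac12,\frac12)$ is weakly efficient. The matrix $\nabla_{yy}\bar\lambda\Phi$ is nonsingular there, but $\nabla_x\lambda\Phi(0,0)=-1$ for all $\lambda\in\Lambda$. Thus nonsingularity of the full Hessian cannot replace the condition in (A4).

**Example 3.4.** Let $l=1$, omit the first blocks, and take $K=D=C=R_+$ and $\Phi=x^2+(y+1)^2$. The point $(0,-1)$ solves (VP) and satisfies (A1), but $-1\notin C$. So the condition $\bar y^2\in C_4$ in (i) is not automatic in general.

**Theorem 3.3** (Converse Duality). *Let $(\bar u,\bar v,\bar\lambda)$ be a locally weakly efficient solution of (VD) with $\bar u^2\in C_2$. Suppose that one of (A1)–(A4) holds at $(\bar v,\bar u,\bar\lambda)$ for the kernel $\Phi'(v,u)=-\Phi(u,v)$, with $C$ and $D$ interchanged. Then, for some $\tilde\lambda\in\Lambda$, the point $(\bar u,\bar v,\tilde\lambda)$ is feasible for both programs, and both objective values equal $\Phi(\bar u,\bar v)$. If (6) holds for all feasible points with $\lambda=\tilde\lambda$, this point is weakly efficient for (VP) with $\lambda=\tilde\lambda$ fixed.*

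**Proof.** The primal program for $\Phi'$ has the constraints of (VD) and objective $-J$. Its dual has the constraints of (VP) and objective $-I$. Apply Theorem 3.2. $\square$

## 4. Necessity of the topological condition

Conditions (A1) and (A2) involve the kernel only through its section $\Phi(\bar x,\cdot)$. In the following setting, no weaker condition on that section is sufficient.

**Theorem 4.1.** *Let $C=R^m$, $m\ge l+5$, $n\ge1$, $\bar x\in D$, $\bar\lambda\in\Lambda\cap\operatorname{int}K^*$ and $Q=K$. Let $F:R^m\to R^l$ be real analytic with*
$$F(\bar y)=0,\qquad\bar\lambda\nabla F(\bar y)=0,\qquad\operatorname{rank}\nabla F(\bar y)=l-1.$$
*Suppose that $\nabla F$ has rank $l$ at all other points of $F^{-1}(0)$ near $\bar y$. Then the following are equivalent.*

(i) *The point $\bar y$ is essential for $F$ or for $-F$.*

(ii) *For every $C^1$ kernel with $\Phi(\bar x,\cdot)=F$ for which $(\bar x,\bar y,\bar\lambda)$ is locally weakly efficient in (VP), this point is feasible for (VD) and the objective values agree.*

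We use three classical results.

- *Curve selection* [22,23]. A point in the closure of a semianalytic set is the initial point of an analytic arc otherwise contained in that set.
- *The gradient inequality* [22]. If $h$ is analytic and $h(0)=0$, then $|h|^\alpha\le c|\nabla h|$ near $0$, for some $c>0$ and $\alpha\in(0,1)$.
- *The h-cobordism theorem* [24,25], *relative to the boundary.* Let $N$ be a compact smooth cobordism of dimension at least six between manifolds with boundary $N_\pm$, with $N$, $N_+$ and $N_-$ contractible. Let $h:N\to[-\delta,\delta]$ be smooth, with $h^{-1}(\pm\delta)=N_\pm$ and no critical points near $\partial N$. Suppose that $h$ restricts to a submersion on the lateral boundary. Then some smooth function without critical points on $N$ agrees with $h$ near $\partial N$.

Call a smooth function $r(\sigma)$, $\sigma\ge1$, *slow* if $r\to0$ as $\sigma\to\infty$, $r\ge1/\sigma$ and $\sigma|r'|\le r$. Every bounded function tending to zero has a slow strict majorant. One can take $1/\sigma+\sum_jc_j/(1+\sigma/\sigma_j)$, with suitable summable $c_j>0$ and $\sigma_j\to\infty$. Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

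**Lemma 4.1.** *Let $h$ be analytic near $0\in R^d$, $d\ge6$, with $h(0)=0$ and an isolated critical point at $0$. Suppose that $0$ is labile in both $\{h\le0\}$ and $\{h\ge0\}$. Then there are a closed ball $B$ about $0$ and functions $G_\sigma$ on $B$, defined for large $\sigma$ and smooth in $(\sigma,v)$, such that*

(i) *$G_\sigma$ has no critical point;*

(ii) *$G_\sigma=h$ outside a compact set $Z_\sigma$, the sets $Z_\sigma$ shrink to $0$, and $h=O(e^{-\sigma})$ on $Z_\sigma$;*

(iii) *$\nabla G_\sigma\to\nabla h$ and $|G_\sigma-h|+|\partial_\sigma G_\sigma|=O(e^{-\sigma})$, uniformly on $B$.*

**Proof.** *Step 1: the conical structure* (cf. [23]). Choose $B$ so small that, on $B\setminus\{0\}$,
$$\nabla h\ne0,\qquad \nabla h(v)=\mu v\ \Longrightarrow\ \mu h(v)>0.\tag{10}$$
Curve selection justifies this choice. Along an analytic arc from $0$ on which $\nabla h=\mu v$, the factor $\mu$ has constant sign and $h'=\mu(|v|^2/2)'$. So $h$ has the sign of $\mu$ near $0$.

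There is a smooth field $X$ on $B\setminus\{0\}$ with
$$X\nabla h=-h,\qquad Xv<0,\qquad Xv\ge-|v|^2\ \text{ where }h=0.$$
Where $v$ and $\nabla h$ are independent, both products can be prescribed locally. Near the remaining points $h\neq0$, and $-h\nabla h/|\nabla h|^2$ works by (10). A partition of unity joins these choices.

The flow $\phi_\sigma$ of $X$ satisfies $h\circ\phi_\sigma=e^{-\sigma}h$. It does not reach $0$ in finite time, and it contracts $B$ uniformly to $0$. Put $\phi_\sigma(0)=0$. The flow identifies $B\cap\{\pm h\ge0\}$ with the cone over $L_\pm=\partial B\cap\{\pm h\ge0\}$. Lability gives a map of this cone into the punctured cone which fixes $L_\pm$. Projecting along the flow, we obtain a retraction of the cone onto $L_\pm$. Hence $L_\pm$ are contractible.

*Step 2: removal of the critical point.* By (10), there is $\delta>0$ such that $h|_{\partial B}$ has no critical value in $[-\delta,\delta]$. Put $N=B\cap\{|h|\le\delta\}$ and $N_\pm=B\cap\{h=\pm\delta\}$. The flow contracts $N$. It also identifies $N_\pm$ with $\partial B\cap\{\pm h\ge\delta\}$, which is a deformation retract of $L_\pm$.

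The h-cobordism theorem now gives a smooth function $g$ on $B$ without critical points, equal to $h$ outside a compact neighbourhood $E\subset\operatorname{int}N$ of $0$. Having no interior extremum, $g$ satisfies $|g|\le\delta$ on $N$.

Let $\zeta:B\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $\operatorname{int}E$. Let $\chi_\sigma$ be the flow of $-\zeta X$, and put $\gamma_\sigma=\phi_\sigma\circ\chi_\sigma$, with $\gamma_\sigma(0)=0$. This map is the identity near $0$, locally uniformly in $\sigma$. Thus $\gamma_\sigma$ is a smooth family of embeddings of $B$, equal to $\phi_\sigma$ outside $E$.

Define $g_\sigma=e^{-\sigma}g\circ\gamma_\sigma^{-1}$ on $\gamma_\sigma(B)$, and $g_\sigma=h$ elsewhere. This family is smooth and has no critical points. It equals $h$ outside $E_\sigma=\phi_\sigma(E)$, and $|g_\sigma|,|h|\le\delta e^{-\sigma}$ on $E_\sigma$.

*Step 3: control of the derivatives.* By (10), there is a slow function $r$ such that $E_\sigma\subset\{|v|<r(\sigma)\}$, and such that $v$ and $\nabla h(v)$ are independent whenever $|v|\ge r(\sigma)$ and $|h(v)|\le4\delta e^{-\sigma}$.

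Choose a smooth $\omega$ with $\omega(a)=a$ for $|a|\le\delta$, $\omega(a)=0$ for $|a|\ge4\delta$, and $|\omega'|\le1$. Put $\omega_\sigma(a)=e^{-\sigma}\omega(e^\sigma a)$. Choose a smooth $\varepsilon(\sigma)\in(0,1)$ with $|\varepsilon'|\le1$ and $\varepsilon(|\nabla g_\sigma|+|\partial_\sigma g_\sigma|)\le e^{-\sigma}$ on $B$. Set
$$G_\sigma=g_\sigma-(1-\varepsilon)\,\beta(|v|/r)\,\omega_\sigma(g_\sigma),\qquad Z_\sigma=\{|v|\le2r,\ |h|\le4\delta e^{-\sigma}\}.$$
Then (ii) holds.

At points of $E_\sigma$, the value and first derivatives of $G_\sigma$ in $(\sigma,v)$ are those of $\varepsilon g_\sigma$. This gives (i) and (iii) there. Outside $E_\sigma$,
$$\nabla G_\sigma=\big[1-(1-\varepsilon)\beta\,\omega_\sigma'(h)\big]\nabla h-(1-\varepsilon)\,\omega_\sigma(h)\nabla_v\beta(|v|/r).$$
The bracket is at least $\varepsilon$. The last term is a multiple of $v$, and is nonzero only where $v$ and $\nabla h$ are independent. This proves (i). Finally, outside $E_\sigma$,
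$$|\nabla G_\sigma-\nabla h|\le\max_{|v|\le2r}|\nabla h|+O(e^{-\sigma}/r)\to0 .$$
The remaining bounds in (iii) follow because $\omega_\sigma$ and $\partial_\sigma\omega_\sigma$ are $O(e^{-\sigma})$, while $\varepsilon'$ and $r'/r$ are bounded. $\square$

**Proof of Theorem 4.1.** Here $\bar p=0$, so $F$ is the map of Section 3. Theorem 3.2 shows that (i) implies (ii). We suppose that (i) fails and construct a kernel violating (ii).

*Reduction to a scalar function.* If $y$ is near $\bar y$ and $\lambda\in\Lambda$ annihilates $\nabla F(y)$, then $\lambda$ is near $\bar\lambda$, so $\lambda\in\operatorname{int}K^*$. If also $F(y)\in\pm K$ and $\lambda F(y)=0$, then $F(y)=0$, and hence $y=\bar y$. Thus (E2) holds for both $F$ and $-F$. It follows that $\bar y$ is labile in both $S(F)$ and $S(-F)$.

The map $s=F-(\bar\lambda F)e$ is a submersion into $\bar\lambda^\perp$ at $\bar y$. Complete it to analytic coordinates $(s,v)$ centred at $\bar y$, where $v\in R^d$ and $d=m-l+1\ge6$. Then
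$$F=s+[h(v)+\Delta(s,v)]e,\qquad\Delta(0,v)=0 .$$
Since $\bar\lambda\nabla F(\bar y)=0$, we have $\nabla h(0)=0$ and
$$\Delta=O(|s|(|s|+|v|)),\qquad\nabla_s\Delta=O(|s|+|v|),\qquad\nabla_v\Delta=O(|s|).\tag{11}$$
By the gradient inequality, critical points of $h$ near $0$ lie in $h^{-1}(0)$. The rank hypothesis therefore makes $0$ an isolated critical point of $h$.

As $\bar\lambda\in\operatorname{int}K^*$, there is $\kappa>0$ such that
$$s\in\bar\lambda^\perp,\quad s+ae\in K\ \Longrightarrow\ a\ge\kappa|s|.\tag{12}$$
By (11) and (12), points of $S(F)$ near the origin satisfy $h(v)\le-\kappa|s|/2$. So the projection $\pi(s,v)=v$ locally maps $S(F)$ into $\{h\le0\}$, and sends only the origin to $0$. It has the right inverse $v\mapsto(0,v)$. A homotopy $\Gamma_\tau$ for $S(F)$ as in Definition 2.2 thus gives the homotopy $v\mapsto\pi\Gamma_\tau(0,v)$ for $\{h\le0\}$. The same argument applies to $S(-F)$ and $\{h\ge0\}$. Hence Lemma 4.1 applies to $h$.

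*Construction of the kernel.* Choose a new slow function $r$ such that $Z_\sigma\subset\{|v|<r(\sigma)\}$ and
$$|\nabla h(v)|\ge\sigma^{-1/2}\quad\text{for }v\in B,\ |v|\ge r(\sigma).\tag{13}$$
For $x\ne\bar x$ near $\bar x$, put $\sigma=1/|x-\bar x|$ and
$$T(x,s,v)=\beta(\sigma|s|)\big[G_\sigma(v)-h(v)-\beta(|v|/r(\sigma))\Delta(s,v)\big].$$
Put $T(\bar x,\cdot)=0$. The function $T$ vanishes unless $|s|\le2/\sigma$ and $|v|\le2r$. Lemma 4.1(iii), (11) and slowness give, uniformly,
$$T=O(r/\sigma),\qquad\nabla_sT=O(r),\qquad\nabla_vT=o(1),\qquad\partial_\sigma T=O(r/\sigma^2).$$
Since $|\nabla_x\sigma|=\sigma^2$, it follows that $T$ is $C^1$ and that its derivative vanishes at $x=\bar x$.

Extend $T$ by zero outside the chart, and multiply it by a cutoff in $x$ equal to $1$ near $\bar x$. Choose $c\in D$ with $0<|c|\le\kappa/2$, and define
$$\Phi(x,y)=F(y)+[T(x,y)-c(x-\bar x)]e .$$
Then $\Phi(\bar x,\cdot)=F$ and $\nabla_x\bar\lambda\Phi(\bar x,\bar y)=-c\notin D^*$. Thus $(\bar x,\bar y,\bar\lambda)$ is feasible for (VP) but not for (VD).

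*Local weak efficiency.* Put $H=h+\Delta+T$. Since $C^*=\{0\}$, every primal feasible point near $(\bar x,\bar y)$ satisfies $\nabla_vH=0$, and its objective value is $\Phi(x,y)$. By (11),
$$\nabla_vH=\nabla h(v)+O(|s|)\qquad\text{if }x=\bar x\text{ or }v\notin Z_\sigma.\tag{14}$$

Suppose that $x\ne\bar x$ and $|s|\le1/\sigma$. For $|v|<r$ we have $H=G_\sigma(v)$, so $\nabla_vH\ne0$. For $|v|\ge r$ and large $\sigma$, (13) and (14) again give $\nabla_vH\ne0$. Hence all nearby feasible points satisfy
$$|x-\bar x|\le|s|.\tag{15}$$
If $s=0$, this forces $x=\bar x$ and $v=0$, and the objective value is $0$.

Now consider feasible points with $s\ne0$ tending to $(\bar x,\bar y)$. If $x\neq\bar x$ and $v\in Z_\sigma$, then $h(v)=O(e^{-\sigma})=o(|s|)$ by (15). Otherwise (14) gives $\nabla h(v)=O(|s|)$, and the gradient inequality again gives $h(v)=o(|s|)$. The terms $\Delta$ and $T$ are $o(|s|)$ as well. Consequently, close enough to $(\bar x,\bar y)$,
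$$H-c(x-\bar x)\ge-\tfrac{\kappa}{2}|s|-o(|s|)>-\kappa|s| .$$
By (12), $\Phi(x,y)\notin-K$. So $(\bar x,\bar y,\bar\lambda)$ is locally weakly efficient, and (ii) fails. $\square$

## 5. Self-duality

As in [5,10], skew symmetry identifies the two programs.

**Theorem 5.1** (Self-Duality). *Let $C_1=C_3$, $C_2=C_4$ and $\Phi(x,y)=-\Phi(y,x)$. Then (VD), written as a minimization problem, is (VP). Suppose further that the hypotheses of Theorem 3.2 hold, that $\bar y^2\in C_4$, and that the hypotheses of Theorem 3.1 hold for all feasible points with $\lambda=\tilde\lambda$. Then $(\bar x,\bar y,\tilde\lambda)$ and $(\bar y,\bar x,\tilde\lambda)$ are weakly efficient for both programs with $\lambda=\tilde\lambda$ fixed, and $\tilde\lambda\Phi(\bar x,\bar y)=0$.*

**Proof.** We have $\nabla_x\Phi(u,v)=-\nabla_y\Phi(v,u)$. So $(u,v,\lambda)$ is dual feasible exactly when $(v,u,\lambda)$ is primal feasible, and $J(u,v,\lambda)=-I(v,u,\lambda)$. By Theorem 3.2, both stated points are feasible for both programs. Their objective values are $z=\Phi(\bar x,\bar y)$ and $-z$, respectively. Theorem 3.1 gives their weak efficiency, together with $\tilde\lambda z\ge-\tilde\lambda z$ and $-\tilde\lambda z\ge\tilde\lambda z$. $\square$

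## 6. Conclusion

Strong duality for the mixed pair has been obtained for $C^1$ kernels from a local condition on a sublevel set, provided that $\bar y^2\in C_4$ and the weight may change. Positive definiteness is the special case in which the solution is isolated in that set. Linear independence serves only to keep the weight fixed and to guarantee $\bar y^2\in C_4$. In the analytic setting of Theorem 4.1, the sublevel and superlevel conditions together are necessary and sufficient. We have not obtained such a characterization for $C\ne R^m$, for boundary or nonunique weights, or for $m<l+5$.
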